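# Logarithmic or Linear: A Regret Dichotomy for Semialgebraic Linear Prediction with Star-Shaped Feature Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

Regret bounds for online linear prediction usually depend on the scale of the weights and the features. We determine when this dependence can be removed, for the squared loss with bounded labels and a learner that sees each feature vector before predicting. The weights and the features may range over any two semialgebraic sets, provided the feature set is star-shaped about the origin. We prove that the minimax regret is either $O(\log T)$ or at least $T/8$ at every horizon $T$. The first case holds exactly when finitely many bases suffice to evaluate all predictions with bounded cancellation, and we then determine the leading term within a factor of three. The criterion is decidable for sets defined over the rationals. It follows that a semialgebraic proper cone is learnable from features in its dual exactly when it is polyhedral. We also characterize the semialgebraic families of Mahalanobis metrics that are learnable at every scale. Without semialgebraicity the dichotomy fails, already for a convex cone in dimension four.

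## 1. Introduction

In online linear prediction, a learner receives a feature vector $x_t$, predicts a label, and pays the squared error. After $T$ rounds it is compared with the best weight vector in a set $F$. Different choices of $F$ and of the feature set $\mathcal X$ give ordinary least squares, non-negative regression, and Mahalanobis metric learning.

Kulis & Bartlett (2010) studied implicit updates for these three problems. They wanted to avoid restrictive assumptions on the inputs, and their experiments showed that implicit updates tolerate rescaled data better than explicit ones. Their regret bound still assumes bounded gradients and divergences. This leaves a question about the problems themselves: *for which $F$ and $\mathcal X$ can any algorithm have small regret at every scale?*

For unconstrained regression the answer was found recently. Chen et al. (2026) proved that logarithmic regret is possible in dimension one, and that sublinear regret is impossible in higher dimensions. Constraints can change this answer, so each new pair $(F,\mathcal X)$ appears to need its own analysis.

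We give one criterion for all semialgebraic pairs with $\mathcal X$ star-shaped. This allows sign, norm, rank, sparsity and semidefinite constraints, and neither set has to be convex. Our contributions are as follows.

- For every such pair, the minimax regret is either $O(\log T)$ or at least $T/8$. The deciding property is *bounded cancellation*, which can be tested algorithmically for sets defined over the rationals.
- In the first case, if $\mathcal X$ spans the space and $k=\dim F\ge1$, the leading term lies between $\frac k2\ln T$ and $\frac{3k}2\ln T$. In the second case, a norm bound $\kappa$ still leaves regret $\Omega(\min\{T,\ln\kappa\})$.
- We classify semialgebraic proper cones with features in the dual cone, and semialgebraic families of metrics with pairwise distance labels. Non-negative regression on non-negative features is learnable at every scale. Its matrix analogue is not.
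- We construct a non-semialgebraic convex cone in $\mathbb R^4$ whose regret is $\Omega(\sqrt T)$ and $O(T^{2/3})$.

## 2. Online Linear Prediction: Background and Related Work

### 2.1. Mathematical Background

A set is *semialgebraic* if it is a finite Boolean combination of sets defined by polynomial inequalities. We use the following standard facts (Bochnak et al., 1998; van den Dries, 1998).

- **(S1)** Sets defined from semialgebraic sets by first-order formulas are semialgebraic. A semialgebraic family of nonempty sets has a semialgebraic selection.
- **(S2)** As $s\to\infty$, a semialgebraic function of one variable is either eventually zero or equal to $as^\alpha(1+O(s^{-\gamma}))$, with $a\neq0$ and $\gamma>0$.
- **(S3)** A semialgebraic set of dimension $k$ contains a bi-Lipschitz image of $[0,1]^k$, and is finite if $k=0$. Any $k+1$ of its coordinates satisfy a nonzero polynomial equation.
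- **(S4)** The number of connected components is bounded in terms of the ambient dimension and the number and degrees of the defining polynomials.

We call $\mathcal X$ *star-shaped* if $\lambda x\in\mathcal X$ for all $x\in\mathcal X$ and $\lambda\in[0,1]$. Cones and convex sets that contain the origin have this property.

### 2.2. Problem Formulation

Fix nonempty sets $F,\mathcal X\subseteq\mathbb R^d$ and a horizon $T$, all known to the learner. In round $t$ the adversary shows $x_t\in\mathcal X$, the learner predicts $\hat y_t\in\mathbb R$, and the adversary reveals $y_t\in[-1,1]$. With $\ell_t(w)=\frac12(w^Tx_t-y_t)^2$, the regret is

$$R_T=\sum_{t=1}^T\tfrac12(\hat y_t-y_t)^2-\inf_{w\in F}\sum_{t=1}^T\ell_t(w).$$

We write $R_T^*$ for its minimax value. The prediction need not come from a point of $F$. Our lower bounds also hold in expectation for randomized learners.

We may assume that $\mathcal X$ spans $\mathbb R^d$, since otherwise we can project $F$ onto its span. Unspecified constants may depend on $F$ and $\mathcal X$, but never on $T$, the data or the comparator.

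An *expert* is a rule that computes a prediction from $x_1,\dots,x_t$. Given $N$ experts, the aggregating algorithm (Vovk, 2001) predicts in $[-1,1]$ and has total loss at most that of the best expert plus $\ln N$. The experts' predictions are first clipped to $[-1,1]$, which cannot increase their loss.

### 2.3. Existing Approaches to Scale

If all weights and features have norm at most $\kappa$, the forecaster of Vovk (2001) and Azoury & Warmuth (2001) has regret $O(d\log(\kappa T))$. The dependence on $\kappa$ disappears when the features are known in advance (Bartlett et al., 2015; Gaillard et al., 2019). Gaillard et al. asked whether it can be removed when they arrive online. Chen et al. (2026), the work closest to ours, answered this for $F=\mathcal X=\mathbb R^d$. They also gave positive results under a smoothness assumption on the distribution of the features.

A second line of work makes algorithms invariant to rescaling the coordinates (Ross et al., 2013; Kempka et al., 2019). The resulting bounds are of order $\sqrt T$ up to logarithms, and they measure the comparator through the products $w(i)x_t(i)$. Our criterion uses the same products. We show that controlling them, in suitable bases, is necessary for any algorithm.

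Rakhlin & Sridharan (2014) characterize rates for bounded function classes through sequential covers, and many rates between $\log T$ and $T$ occur. Our upper bound builds such a cover from experts that guess a few important rounds, following Ben-David et al. (2009). Our linear lower bound produces a mistake tree in the sense of Littlestone (1988).

## 3. Cancellation and Regret

### 3.1. Motivation

**Non-negative Regression.** A comparator with moderate loss has moderate predictions. If $w$ and $x_t$ are non-negative, each term $w(i)x_t(i)$ is then moderate too. A few leading digits of each weight are enough to imitate the comparator.

**Signed Features.** Now let $w=(1,\theta)$ and $x=M(-a,1)$. The prediction $M(\theta-a)$ can be moderate while both terms are huge. By taking $a$ to be the known digits of $\theta$, the adversary can ask for a new digit in every round.

For a basis $B=(b_1,\dots,b_d)$ and $x=\sum_i\lambda_ib_i$, define

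$$S_B(w,x)=\sum_i|\lambda_i\,w^Tb_i|.$$

The ratio $S_B(w,x)/|w^Tx|$ is the usual measure of cancellation in an inner product (Higham, 2002).

**Definition 3.1.** *The pair $(F,\mathcal X)$ has* bounded cancellation *if there are finitely many bases and a constant $C$ such that every $(w,x)\in F\times\mathcal X$ satisfies*

$$S_B(w,x)\le C\,(1+|w^Tx|)\tag{1}$$

*for at least one of these bases.*

**Theorem 3.2. [Dichotomy]** *Let $F,\mathcal X\subseteq\mathbb R^d$ be semialgebraic, with $\mathcal X$ star-shaped and spanning $\mathbb R^d$. Let $k=\dim F\ge1$.*

*(a) If cancellation is bounded, then*

$$\Big(\frac k2-o(1)\Big)\ln T\le R_T^*\le\frac{3k}2\ln T+O(\ln\ln T).$$

*(b) Otherwise, $T/8\le R_T^*\le T/2$ for every $T$. If both sets are then restricted to norm at most $\kappa$, the minimax regret is at least $c\min\{T,\ln\kappa\}$ for all large $\kappa$, where $c>0$ is a constant.*

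*(c) If the sets are given by polynomials with rational coefficients, an algorithm can decide which case holds.*

When $k=0$, the set $F$ is finite and $R_T^*\le\ln|F|$. The rest of this section proves the theorem.

### 3.2. Testing the Criterion

Definition 3.1 allows any finite number of bases, so its failure seems hard to exploit. We show that a single basis always witnesses the failure.

For an orthonormal basis $B$, write $w(i)=w^Tb_i$. Call $w$ *$\epsilon$-graded in $B$* if $|w(i+1)|\le\epsilon|w(i)|$ for all $i<d$.

**Lemma 3.3. [Covering Lemma]** *Assign an arbitrary number $\epsilon(B)>0$ to each orthonormal basis. There are finitely many orthonormal bases such that every $w\in\mathbb R^d$ is $\epsilon(B)$-graded in one of them, $B$.*

*Proof.* We use induction on $d$; the case $d=1$ is trivial. For a unit vector $b$, apply the lemma in $b^\perp$ with the assignment $B'\mapsto\epsilon((b,B'))$. Let $\epsilon_b$ be the least value assigned to the resulting bases $(b,B')$. These bases serve every vector in the open cone

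$$\{w:\|w-(w^Tb)b\|_2<\epsilon_b|w^Tb|\}.$$

This cone contains $b$, so finitely many such cones cover the unit sphere. The zero vector is graded in every basis. □

**Lemma 3.4.** *For arbitrary sets $F$ and $\mathcal X$, the following are equivalent.*

*(i) Cancellation is bounded.*

*(ii) For every orthonormal basis $B$ there is $\epsilon>0$ such that $S_B(w,x)\le(1+|w^Tx|)/\epsilon$ whenever $x\in\mathcal X$ and $w\in F$ is $\epsilon$-graded in $B$.*

*(iii) There are finitely many orthonormal bases and a constant $C$ such that, for each $w\in F$, one of these bases satisfies (1) for all $x\in\mathcal X$.*

*Proof.* Assume (i) and fix $B$. Let $v$ belong to one of the bases in Definition 3.1, and let $v(i)$ be its first nonzero coordinate in $B$. If $w$ is $\epsilon$-graded and $\epsilon$ is small, then

$$\sum_{j>i}|w(j)v(j)|\le\tfrac12|w(i)v(i)|,$$

so $S_B(w,v)\le3|w^Tv|$. One $\epsilon$ works for all of the finitely many $v$. Since $S_B(w,\cdot)$ is a seminorm, $S_B(w,x)\le3S_{B'}(w,x)$ for every basis $B'$ in the definition. Taking also $\epsilon\le1/(3C)$ gives (ii).

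Lemma 3.3 shows that (ii) implies (iii), and (iii) clearly implies (i). □

Condition (ii) is a first-order sentence over the reals. Tarski's decision procedure (Tarski, 1951) therefore proves Theorem 3.2(c).

### 3.3. A General Search Lemma and Lower Bound

We next show that every semialgebraic pair with unbounded cancellation contains a version of the digit search from Section 3.1.

**Lemma 3.5. [Search Lemma]** *Let $F$ and $\mathcal X$ be semialgebraic, with unbounded cancellation. There are semialgebraic curves $w_s\in F$ and $z_s\in\mathcal X$, numbers $m,\gamma>0$, and a real analytic function $Q\not\equiv0$ with $Q(0)=0$, such that*

$$s^{-m}\,w_{se^\tau}^Tz_s=Q(\tau)+O(s^{-\gamma})\tag{2}$$

*as $s\to\infty$, uniformly for $\tau\in[0,1]$.*

*Proof.* Work in a basis $B$ for which Lemma 3.4(ii) fails. By (S1), there are semialgebraic curves such that, for $s\ge1$, the vector $w_s$ is $(1/s)$-graded and

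$$S_B(w_s,z_s)>s\,(1+|w_s^Tz_s|).\tag{3}$$

Consider the indices $i$ for which neither $w_s(i)$ nor $z_s(i)$ is eventually zero. By (3) there is at least one. By (S2), these coordinates have leading terms $a_is^{\alpha_i}$ and $c_is^{\beta_i}$. Because $w_s$ is $(1/s)$-graded, the exponents $\alpha_i$ are distinct.

Put $m=\max_i(\alpha_i+\beta_i)$. Then $S_B(w_s,z_s)=\Theta(s^m)$, and (3) gives $m\ge1$. Expanding the inner product gives (2) with

$$Q(\tau)=\sum_{i:\,\alpha_i+\beta_i=m}a_ic_ie^{\alpha_i\tau}.$$

This function is not identically zero, since the exponents are distinct. Finally, (3) gives $|w_s^Tz_s|=O(s^{m-1})$, so $Q(0)=0$. □

*Proof of Theorem 3.2(b).* Predicting zero gives $R_T^*\le T/2$.

For the lower bound, write $Q(\tau)=c_0\tau^q(1+O(\tau))$, with $c_0\ne0$ and $q\ge1$. Fix $\rho\in(0,\frac12]$ and a large $s$. Draw independent fair bits $\sigma_1,\dots,\sigma_T\in\{0,1\}$, and put

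$$\tau_t=\sum_{j<t}\sigma_j\rho^j,\qquad s_t=se^{\tau_t}.$$

The adversary plays

$$x_t=\frac{z_{s_t}}{|c_0|\,\rho^{tq}\,s_t^m},\qquad y_t=\operatorname{sign}(c_0)\,\sigma_t.$$

We use the comparator $w_*=w_{s_{T+1}}$. We have $\tau_{T+1}-\tau_t=\rho^t(\sigma_t+\zeta_t)$ with $0\le\zeta_t\le2\rho$. Hence (2) gives

$$w_*^Tx_t=y_t+O(\rho)+O(\rho^{-Tq}s^{-\gamma}),$$

where the constants depend only on the curves.

Given $\delta>0$, choose $\rho$ small, and then take $s=M^T$ with $M$ large and independent of $T$. This makes $|w_*^Tx_t-y_t|\le\delta$ in every round. It also makes the denominator of $x_t$ at least one, so $x_t\in\mathcal X$ by star-shapedness.

The feature $x_t$ depends only on earlier bits. Every learner therefore has expected loss at least $1/8$ per round, while $w_*$ loses at most $\delta^2/2$. Letting $\delta\to0$ gives $R_T^*\ge T/8$.

With $\delta=1/4$, the same construction forces regret $3n/32$ in $n$ rounds, using vectors of norm $e^{O(n)}$. Under a norm bound $\kappa$, take $n$ of order $\min\{T,\ln\kappa\}$ and fill the remaining rounds with $x_t=0$, $y_t=0$. □

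### 3.4. Logarithmic Regret with Bounded Cancellation

We describe comparators in floating point. For a vector with no zero coordinate, write $w(i)=\mu(i)2^{e(i)}$, where $e(i)\in\mathbb Z$ and $1\le|\mu(i)|<2$. The next lemma lets us pay for $k$ coordinates instead of $d$.

**Lemma 3.6.** *Let $G$ be a semialgebraic set of dimension at most $k$ whose points have no zero coordinate.*

*(a) There is a constant $D$ with the following property. For each $w\in G$ and each set $I$ of $k+1$ coordinates, some nonzero integer vector $h$ supported on $I$ satisfies $\|h\|_\infty\le D$ and $|h^Te|\le D$.*

*(b) For small $\delta$, the vectors $\mu$ of all points of $G$ can be covered by $\delta^{-k}(\log\frac1\delta)^{O(1)}$ axis-parallel cubes of side $\delta$.*

The proof is in the appendix, as is the lower bound in Theorem 3.2(a).

*Proof of the upper bound in Theorem 3.2(a).* We run the aggregating algorithm, whose loss is at most $2T$. It thus suffices to consider $w\in F$ whose residuals $r_t=w^Tx_t-y_t$ satisfy $\sum_tr_t^2\le4T$. Work in the basis that Lemma 3.4(iii) assigns to $w$. Then

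$$S_t:=\sum_i|w(i)x_t(i)|\le C(2+|r_t|),\qquad\sum_tS_t^2\le16C^2T.\tag{4}$$

Let $t_i$ be the first round in which $|w(i)x_t(i)|\ge1/T$. List the coordinates for which this round exists in order of $t_i$, and call the list $A$. Apply Lemma 3.6 to the projection of $F$ onto $A$, after removing points with a zero coordinate. There are finitely many bases and lists, so one $D$ serves for all of them.

Call $i\in A$ *dependent* if the exponents of $w$ satisfy an integer equation $h^Te=b$ such that $\|h\|_\infty,|b|\le D$, $h(i)\ne0$, and only $i$ and earlier members of $A$ occur. Call the other members *anchors*. There are at most $k$ anchors. Otherwise Lemma 3.6(a) would give an equation among $k+1$ of them, and the last anchor occurring in it would be dependent.

We use one expert for each choice of the following data.

1. A basis, a list $A$, at most $k$ anchors, and one equation for each dependent coordinate. There are $O(1)$ choices.
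2. For each anchor, the round $t_i$ and the integer $e(i)+\lfloor\log_2|x_{t_i}(i)|\rfloor$. By (4) and the definition of $t_i$, this integer has size $O(\log T)$. There are $O((T\log T)^k)$ choices.
3. A vertex $\tilde\mu$ of a cube from Lemma 3.6(b), with $\delta=T^{-1/2}$. There are $T^{k/2}(\log T)^{O(1)}$ choices.

In round $t$, the expert recovers the exponents of the anchors with $t_i\le t$, and all exponents that follow from these through its equations. It predicts $p_t=\sum_i\tilde\mu(i)2^{e(i)}x_t(i)$, summing over the recovered coordinates. If its instructions are undefined, it predicts zero.

Take the correct data in items 1 and 2. By induction along $A$, every coordinate with $t_i\le t$ has been recovered by round $t$. The omitted terms therefore sum to some $\xi_t$ with $|\xi_t|\le d/T$.

In item 3, take a cube containing $\mu$, and a random vertex with mean $\mu$. Then $\mathbb Ep_t=w^Tx_t-\xi_t$ and $|p_t-\mathbb Ep_t|\le\delta S_t$. Using (4) and $\sum_t|r_t|\le2T$, we get

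$$\mathbb E\sum_t\tfrac12(p_t-y_t)^2\le\sum_t\tfrac12\big((r_t-\xi_t)^2+\delta^2S_t^2\big)\le\sum_t\ell_t(w)+2d+\frac{d^2}2+8C^2.$$

Some expert is thus within $O(1)$ of $w$. There are $T^{3k/2}(\log T)^{O(1)}$ experts, and the bound follows. □

This algorithm is meant to establish the rate. It is far more expensive than an implicit gradient step. We have not determined the exact leading coefficient.

## 4. Special Cases

### 4.1. Linear Prediction Examples

**Unconstrained Regression:** For $d=1$ there is no cancellation. For $d\ge2$, the vectors

$$w=(1,\epsilon,0,\dots,0),\qquad x=\epsilon^{-1}(-1,\epsilon^{-1},0,\dots,0)$$

violate Lemma 3.4(ii). This recovers the two regimes of Chen et al. (2026).

**Non-negative Regression:** If weights and features are non-negative, the standard basis satisfies (1). Every semialgebraic family of non-negative weights then has logarithmic regret. With unrestricted signed features and $d\ge2$, the vectors above give $R_T^*\ge T/8$, even for $F=[0,1]^d$.

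**Polynomial Models:** Suppose the prediction is a polynomial in the parameters and the input, homogeneous of positive degree in the input. Let both range over semialgebraic sets, with the input set star-shaped. Take the input monomials as $x$ and their coefficients as $w$. Theorem 3.2 then applies, with $k$ at most the number of parameters.

### 4.2. Convex Cones

A cone $K$ is *proper* if it is closed, convex, pointed and has nonempty interior. Its dual $K^*$ consists of the features on which all predictions from $K$ are non-negative.

**Corollary 4.1.** *Let $K\subseteq\mathbb R^d$ be a semialgebraic proper cone, and take $F=K$ and $\mathcal X=K^*$. If $K$ is polyhedral, Theorem 3.2(a) holds with $k=d$. Otherwise $R_T^*\ge T/8$ for all $T$.*

*Proof.* Suppose $K$ is polyhedral, and fix finitely many generators of $K^*$. By Carathéodory's theorem, each $x\in K^*$ is a non-negative combination of linearly independent generators. Extending these to a basis $B$ of generators gives $S_B(w,x)=w^Tx$.

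Suppose instead that $K$ is not polyhedral. The unit vectors on its extreme rays form an infinite semialgebraic set, which is uncountable by (S3). Assume that cancellation is bounded. Then uncountably many of these vectors share a basis in Lemma 3.4(iii), and have the same support in that basis.

An uncountable subset of $\mathbb R^d$ contains one of its accumulation points. Hence two distinct such vectors satisfy $|w'(i)-w(i)|\le|w(i)|/(2C)$ for all $i$. Scaling $x$ removes the additive one in (1), so

$$|(w'-w)^Tx|\le\tfrac12w^Tx\qquad\text{for all }x\in K^*.$$

Thus $w'-w/2\in K$, contradicting the extremality of $w'$. □

## 5. Application: Online Metric Learning

Here the weight is a positive semidefinite $n\times n$ matrix $W$. For two points with difference $z$, the predicted squared distance is $\|z\|_W^2=z^TWz$. The feature set $\mathcal X=\{zz^T:z\in\mathbb R^n\}$ is a semialgebraic cone spanning the symmetric matrices.

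**Theorem 5.1.** *Let $F$ be a semialgebraic family of positive semidefinite matrices with $\dim F\ge1$, and let $\mathcal X$ be as above. Suppose there are finitely many orthonormal bases of $\mathbb R^n$ and $c>0$ such that each $W\in F$, written in one of them, satisfies*

$$W\succeq c\,\operatorname{diag}(W).\tag{5}$$

*Then $R_T^*=\Theta(\log T)$. If no such bases and constant exist, then $R_T^*\ge T/8$ for all $T$.*

*Proof.* We show that the condition is equivalent to bounded cancellation. Given (5),

$$\sum_{i,j}|W_{ij}z(i)z(j)|\le n\sum_iW_{ii}z(i)^2\le\frac nc\|z\|_W^2,$$

so cancellation is bounded.

Conversely, assume bounded cancellation. Fix an orthonormal basis $B=(E_1,\dots,E_d)$ of the symmetric matrices. By Lemma 3.3, it suffices to find $\epsilon,c>0$ and one basis of $\mathbb R^n$ in which (5) holds for all $\epsilon$-graded $W=\sum_jw(j)E_j$ in $F$. Constants below may depend on $B$. By Lemma 3.4(ii) and scaling, for small $\epsilon\le1$,

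$$|w(j)\,z^TE_jz|\le C\|z\|_W^2\qquad\text{for all }j\text{ and }z.\tag{6}$$

Put $L_0=\mathbb R^n$. As long as the form $E_j$ is positive or negative semidefinite on $L_{j-1}$, let $L_j$ be its null space there. Let $L_r$ be the last space obtained.

If $r<d$, then $E_{r+1}$ takes both signs on $L_r$. For small $\epsilon$, a positive semidefinite $\epsilon$-graded matrix must then have $w(r+1)=0$, and hence $w(j)=0$ for all $j>r$. So $\|z\|_W=0$ on $L_r$, and this also holds if $r=d$.

Let $M_j$ be the orthogonal complement of $L_j$ in $L_{j-1}$, and let $z_j$ denote the projection of $z$ onto $M_j$. The form $E_j$ is definite on $M_j$, so (6) gives

$$|w(j)|\,\|z_j\|_2^2=O(\|z\|_W^2)\qquad\text{for }z\in L_{j-1}.\tag{7}$$

Since $W$ is graded, we also have

$$\|u\|_W^2\le d\,|w(j)|\,\|u\|_2^2\qquad\text{for }u\in L_{j-1}.\tag{8}$$

By the triangle inequality, $\|z-z_j\|_W=O(\|z\|_W)$ for $z\in L_{j-1}$. Removing $z_1,z_2,\dots$ in turn shows that (7) holds for every $z\in\mathbb R^n$.

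Take an orthonormal basis adapted to $M_1,\dots,M_r,L_r$. In this basis, (8) gives

$$z^T\operatorname{diag}(W)z\le d\sum_{j\le r}|w(j)|\,\|z_j\|_2^2=O(\|z\|_W^2),$$

which is (5). □

A nonzero matrix $vv^T$ satisfies (5) only if $v$ is parallel to a basis vector. Thus for $n\ge2$, even the family $0\preceq W\preceq I$ has linear regret. The vector and matrix problems that Kulis & Bartlett (2010) treat in parallel under norm bounds fall on opposite sides of the dichotomy once the feature bound is removed.

On the positive side, fix $a\ge1$ and consider all $W=\Lambda M\Lambda$ with $\Lambda$ diagonal and $I\preceq M\preceq aI$. This family satisfies (5) with $c=1/a$. Its regret is logarithmic, although it contains arbitrarily ill-conditioned metrics.

## 6. Intermediate Rates

Convexity and finite dimension do not by themselves force the dichotomy.

**Theorem 6.1.** *There is a proper cone $K\subseteq\mathbb R^4$ for which the problem $F=K$, $\mathcal X=K^*$ has $R_T^*=\Omega(\sqrt T)$ and $R_T^*=O(T^{2/3})$.*

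The cone contains search trees of every depth, but deeper trees have smaller gaps between their possible predictions. The construction is in the appendix.

## Appendix: Proofs

**Proof: [Lemma 3.6]** Let $G\subseteq\mathbb R^p$. We may assume $p>k$, since the other case is trivial. For each set $I$ of $k+1$ coordinates, (S3) gives a nonzero polynomial $P_I=\sum_\alpha c_\alpha w^\alpha$ in these coordinates that vanishes on $G$. We list only terms with $c_\alpha\ne0$.

(a) At a point of $G$ all these terms are nonzero and they sum to zero. The two largest in absolute value are therefore within a constant factor of each other. Let $h$ be the difference of their exponent vectors, and take logarithms. This is the observation behind logarithmic limit sets (Bergman, 1971).

(b) After division by a power of two, the equation $P_I(w)=0$ becomes

$$\sum_\alpha c_\alpha2^{-n_\alpha}\mu^\alpha=0,$$

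where the $n_\alpha$ are non-negative integers and one of them is zero. Delete the terms with $n_\alpha>L$. The remaining polynomial $\tilde P_I$ satisfies $|\tilde P_I(\mu)|\le C2^{-L}$. There are only $(L+2)^{O(1)}$ possible tuples $(\tilde P_I)_I$. It therefore suffices, for some $L=O(\log\frac1\delta)$, to cover each set

$$M=\{\mu\in[-2,2]^p:|\tilde P_I(\mu)|\le C2^{-L}\text{ for all }I\}$$

by $O(\delta^{-k})$ cubes.

We use the multivariate Remez inequality (Brudnyi & Ganzburg, 1973). If a polynomial has degree at most $q$ and some coefficient bounded away from zero, then the subset of a fixed cube where its absolute value is at most $\eta$ has volume $O(\eta^{1/q})$. We can thus choose $L=O(\log\frac1\delta)$ so that the sets $\{|\tilde P_I|\le C2^{-L}\}\subseteq[-2,2]^I$ have total volume less than $\delta^{k+1}$.

Shift a grid of mesh $\delta$ uniformly at random. The expected number of projected grid points in these sets is less than one, so we can fix a shift for which there are none. A *grid flat* is obtained by fixing some coordinates at grid values. Every grid flat with more than $k$ fixed coordinates now misses $M$.

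We finish with the component count used for Vitushkin variations (Yomdin & Comte, 2004). For each closed grid cube meeting $M$, take a minimal face that meets $M$. This face spans a grid flat with at most $k$ fixed coordinates. Its relative boundary misses $M$, so its relative interior contains a whole component of the intersection of $M$ with that flat. There are $O(\delta^{-k})$ relevant flats, each with $O(1)$ components by (S4). Each face belongs to at most $2^p$ cubes. □

**Proof: [Theorem 3.2(a), lower bound]** This is the standard information argument. By (S3), $F$ contains a compact bi-Lipschitz copy of $[0,1]^k$. Fix $\epsilon\in(0,1)$. Choose $d$ linearly independent features, scaled down so that all predictions from this copy lie in $[-\epsilon,\epsilon]$.

The copy contains $N=\Omega((\sqrt T/\ln T)^k)$ points at mutual distance at least $\ln T/\sqrt T$. Draw $w$ uniformly from them. Cycle through the $d$ features, and draw $y_t\in\{-1,1\}$ with mean $m_t=w^Tx_t$. By Hoeffding's inequality, the labels identify $w$ with probability $1-o(1)$. Fano's inequality then gives

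$$I(w;y_1,\dots,y_T)\ge(1-o(1))\ln N.$$

Let $\bar m_t$ be the mean of $m_t$ given the earlier labels. The expected regret is at least $\frac12\sum_t\mathbb E(m_t-\bar m_t)^2$. The relative entropy between random signs with means $m,m'\in[-\epsilon,\epsilon]$ is at most $(m-m')^2/(2(1-\epsilon^2))$. By the chain rule, the expected regret is at least $(1-\epsilon^2)I(w;y_1,\dots,y_T)$. Let $T\to\infty$ and then $\epsilon\to0$. □

**Proof: [Theorem 6.1]**

*Construction.* Take an infinite binary tree with a spine of nodes indexed by $n\ge100$. The right child of spine node $n$ is spine node $n+1$. Its left subtree is a complete binary tree of depth $n$. Spine node $n$ and its left subtree form *group* $n$, and every node $j$ of this group has $\epsilon_j=n^{-1/2}$.

Give each node an interval with center $a_j$ and radius $r_j$. The root has $[-1,1]$. The children of $j$ have centers $a_j\pm\epsilon_jr_j$ and radius $\epsilon_jr_j/2$, so their intervals lie inside that of $j$.

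Number the nodes in left-to-right (in-order) sequence. Each subtree is then a set of consecutive nodes. Every nonempty set of consecutive nodes has a member that is an ancestor of all the others.

Choose numbers $G_j$, constant on each group, with $\sqrt{G_j}\ge32/(\epsilon_jr_j)$. Choose $u_j>0$ with $u_{j+1}>G_jG_{j+1}u_j$. Let $K$ be generated by the coordinate vectors $e_3,e_4$ and by

$$g_j^\pm=(1,\ a_j\pm r_j,\ u_j,\ 1/u_j).$$

These vectors span $\mathbb R^4$. After normalization to $w(1)+w(3)+w(4)=1$ they form a compact set, since the only limit point is $e_3$. Hence $K$ is proper.

*Lower bound.* Let $T\ge100$, and use the complete tree in group $T$, with parameters $\epsilon$ and $G$. For a node $j$ whose subtree consists of nodes $p,\dots,q$, define a feature $z_j$ by

$$w^Tz_j=\frac14\Big(w(1)+\frac{w(2)-a_jw(1)}{r_j}\Big)+\frac1{\sqrt G}\Big(\frac{w(3)}{u_q}+u_pw(4)\Big).$$

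On generators from the subtree, the first term is non-negative and the second lies in $[0,\epsilon/16]$. On generators from other nodes, the first term is at least $-1/(2r_j)$ and the second is at least $\sqrt G$. The values on $e_3$ and $e_4$ are positive. So $z_j\in K^*$.

Follow a uniformly random path to a leaf. At node $j$, show $z_j$, and reveal the label $\frac14\pm\frac12$ according to the child taken. A generator at the final leaf predicts $\frac14\pm h$, with the same sign and $\epsilon/16\le h\le\epsilon/2$. Its loss is at most $\frac18-\epsilon/64$, while the learner's expected loss is at least $\frac18$. Thus $R_T^*\ge\sqrt T/64$.

*An approximation.* Let $T$ be large, and call a node *deep* if its group has $n\ge T^{2/3}$. Let $x=(c,m,b,b')\in K^*$, so that $b,b'\ge0$, and put $\beta_j=bu_j+b'/u_j$. We claim that $x$ determines a number $\phi(x)\ge0$ and at most three *exceptional* nodes, such that all other deep nodes satisfy

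$$|x^Tg_j^\pm-\phi(x)-\beta_j|\le8T^{-1/3}\big(\phi(x)+\beta_j\big).\tag{9}$$

Put $A=|c|+|m|$. If $A=0$, take $\phi=0$. Otherwise, call $j$ exceptional if $[u_j/G_j,u_jG_j]$ contains $b'/A$ or $A/b$, where $A/0=\infty$. These intervals are disjoint, so this names at most two nodes.

Let $J$ be the set of deep nodes for which $[u_j/G_j,u_jG_j]$ lies inside $(b'/A,A/b)$. These nodes are consecutive and satisfy $\beta_j\le2A/G_j$. Every other non-exceptional deep node satisfies $\beta_j\ge AG_j$.

If $J$ is empty, take $\phi=0$. Otherwise let $\nu$ be its top node, declare $\nu$ exceptional, and put $\phi=c+ma_\nu$. Non-negativity of $x$ on $g_\nu^\pm$, and the bound $A\le|\phi|+2|m|$, give

$$\phi\ge|m|r_\nu-r_\nu A/8,\qquad|\phi|+|m|r_\nu\ge r_\nu A/2.$$

These rule out $\phi<0$, and then yield $\phi\ge3r_\nu A/16$.

Any other node of $J$ descends from $\nu$. For it, the left side of (9) is at most $\frac32\epsilon_\nu r_\nu|m|\le8\epsilon_\nu\phi$. For a non-exceptional deep node outside $J$, the left side is at most $2A\le\epsilon_j\beta_j$. This proves (9).

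*Upper bound.* As in Section 3.4, we need only consider comparators with loss at most $2T$. These satisfy $\sum_t(w^Tx_t)^2\le9T$. By Carathéodory's theorem, $w$ is a sum of at most four terms $\lambda g$, with $\lambda\ge0$ and $g$ a generator. Each term predicts $q_t=\lambda g^Tx_t\in[0,w^Tx_t]$.

Consider any sequence $\theta h_t$ bounded by $6\sqrt T$, where $h_t$ is known in round $t$ and $\theta$ is unknown. One of $T^{O(1)}$ experts tracks it within $O(1/T)$. This expert names the first round in which $|\theta h_t|\ge1/T$, together with that value to accuracy $T^{-3}$.

There are $\exp(O(T^{2/3}))$ generators that do not come from deep nodes. We enumerate them and track $q_t$ in this way.

For a generator at a deep node $j$, the expert names the first round, if any, in which $j$ is exceptional. Before that round it uses (9) and tracks the three sequences $\lambda\phi(x_t)$, $\lambda u_jx_t(3)$ and $(\lambda/u_j)x_t(4)$. Each lies in $[0,2q_t]$. In that round it selects $g$ from at most six candidates, and from then on it tracks $q_t$ directly.

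Taking sums of four such rules gives $\exp(O(T^{2/3}))$ experts. One of them has error $O(T^{-1/3}w^Tx_t+1/T)$ in every round. By the Cauchy–Schwarz inequality, its loss exceeds that of $w$ by $O(T^{2/3})$. Aggregation adds another $O(T^{2/3})$. □
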